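# Consistency and inconsistency of Fleming–Viot-driven dependent Dirichlet processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet process is consistent at every distribution, and its Fleming–Viot-driven temporal extension has Dirichlet marginals and full weak support. We determine the large-sample limit of the posterior under this dependent prior, when $n$ observations are collected at each of $p$ times from an arbitrary curve of distributions that is continuous in total variation. This yields necessary and sufficient conditions for consistency. Prediction is consistent for every curve if and only if $n/p\to\infty$. Otherwise the posterior inflates the atoms of the true distribution at the expense of its diffuse part. Inference at past times can fail even for iid data from a discrete distribution with ranked masses $q_j$. For fixed $n$ and a nonatomic baseline, it is consistent if and only if $j^2q_j\to0$, and if $j^2q_j\to\infty$ the posterior mass of every species tends to zero. We then show that a prior on the speed of the diffusion with enough mass near zero restores consistency, in time-integrated total variation, for every discrete truth. The proofs rest on an exact evolution equation for the posterior mixture weights, whose scaling limit is a forward–backward system of differential equations.

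## 1 Introduction and summary of results

A basic requirement for a Bayesian nonparametric model is that its posterior recover the distribution that generated the data. The benchmark is the Dirichlet process (Ferguson, 1973),

$$Y_i\mid X\overset{\text{iid}}{\sim}X,\qquad X\sim\Pi_\alpha,\qquad \alpha=\theta P_0,$$

where $\theta>0$ and $P_0$ is a probability measure on a Polish space $\mathcal Y$. Its posterior $\Pi_{\alpha+\sum_i\delta_{Y_i}}$ is consistent whether the true distribution is discrete, diffuse or a mixture of the two. Large support alone does not guarantee this (Diaconis and Freedman, 1986). Pitman–Yor and other Gibbs-type priors, for instance, can be inconsistent when the truth has a diffuse part (James, 2008; De Blasi, Lijoi and Prünster, 2013; Franssen and van der Vaart, 2022).

Dependent Dirichlet processes (DDPs; MacEachern, 1999) extend this model to distributions indexed by a covariate. Their consistency has mostly been studied for stick-breaking constructions smoothed by a kernel (Pati, Dunson and Tokdar, 2013; Iturriaga, Sing Long and Jara, 2022). When the covariate is time, a different construction lets the random measure follow a Fleming–Viot (FV) diffusion (Walker, Hatjispyros and Nicoleris, 2007). The resulting FV-DDP is unusually tractable. Building on Papaspiliopoulos and Ruggiero (2014) and Papaspiliopoulos, Ruggiero and Spanò (2016), Ascolani, Lijoi and Ruggiero (2021) showed that its predictive distribution is a finite mixture of Pólya urns. Each urn is fed by a random subset of the past data, which they picture as dishes on a conveyor belt. They also proved that the prior has full weak support. The smoothing distributions were found by Ascolani, Lijoi and Ruggiero (2023).

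These formulae do not reveal whether the model learns the truth, since they involve exponentially many recursively defined weights. The closest asymptotic result is by Malgieri, Ascolani, Giordano and Ruggiero (2026). For finitely many types and growing samples at fixed times, they prove posterior concentration and a Bernstein–von Mises theorem, and they ask whether the same picture holds for FV signals.

Here we settle the consistency question for FV-DDPs under regular designs, with $n$ observations at each of $p$ times and $N=np\to\infty$. Consistency always holds at the collection times if $p$ is fixed. When $p$ grows, there are exactly two obstructions.

1. Unless $n/p\to\infty$, values that never recur receive less weight than values that do. At interior times, and when $n/p\to0$, they receive exactly half the weight.
2. With a nonatomic baseline, every species seen both before and after time $t$ must be alive at $t$. The model otherwise remembers only about $n+\sqrt N$ observations. If the number of such species is not negligible on this scale, they take mass away from the frequent ones.

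The second obstruction arises for species frequencies following Zipf's law with exponent at most 2. For such data the estimate of $X_t$ based on the observations up to time $t$ is consistent, and adding the later observations makes it inconsistent.

Section 2 describes the model and gives an evolution equation for its mixture weights. Section 3 contains the main results: the limits of the predictive and smoothing distributions (Theorems 1 and 2), and consistency for all discrete truths when the speed is learned (Theorem 3). Section 4 illustrates them with power laws. All proofs are in the Appendix.

## 2 Fleming–Viot dependent Dirichlet processes

Let $\lambda_k=k(\theta+k-1)/2$. Let $d_k(t)$ be the probability that a death process with rates $\lambda_k$, started at infinity, is in state $k$ at time $t$. The FV-DDP with parameter $\alpha$ and speed $\sigma>0$ is the stationary Markov process $(X_t)_{t\in\mathbb R}$ with marginal $\Pi_\alpha$ and transition function

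$$\sum_{k\ge0}d_k(\sigma t)\int_{\mathcal Y^k}\Pi_{\alpha+\sum_{i\le k}\delta_{z_i}}(\mathrm dx')\,x(\mathrm dz_1)\cdots x(\mathrm dz_k).$$

We use two standard facts (Ethier and Griffiths, 1993; Ethier and Kurtz, 1993). The process is reversible. Moreover, the masses $x_y$ of finitely many disjoint sets, with $\alpha$-measures $\alpha_y$, form a Wright–Fisher diffusion with generator $\sigma\mathcal A$, where

$$\mathcal A\,\mathbf x^{\mathbf a}=\sum_y r_y(a_y)\,\mathbf x^{\mathbf a-\mathbf e_y}-\lambda_{|\mathbf a|}\,\mathbf x^{\mathbf a},\qquad r_y(k)=\tfrac12k(k-1+\alpha_y).\tag{2.1}$$

Here $|\mathbf a|=\sum_ya_y$ and $\mathbf e_y$ is a unit vector.

Given $X$, the observations are independent, and those collected at time $t$ have law $X_t$. Denote the data by $\mathbf Y$ and call their distinct values *species*. A species *straddles* $t$ if it is observed both in $(-\infty,t]$ and in $(t,\infty)$. Let $F(t)$ be the number of species straddling $t$.

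**Proposition 1.** *For each $t$ there is a law $\pi_t$ on pairs $(\mathbf a,\mathbf b)$ of nonnegative integer vectors, indexed by the species, such that*

$$\mathcal L(X_t\mid\mathbf Y)=\sum_{\mathbf a,\mathbf b}\pi_t(\mathbf a,\mathbf b)\,\Pi_{\alpha+\sum_y(a_y+b_y)\delta_y},\tag{2.2}$$

*and the following hold.*

*(i) The multiplicities $a_y$ and $b_y$ are at most the numbers of occurrences of $y$ up to $t$ and after $t$, respectively. If $y$ straddles $t$ and $\alpha(\{y\})=0$, then $a_y,b_y\ge1$.*

*(ii) At a collection time with counts $\mathbf n$, $\pi_t$ is the image of $\pi_{t-}$ under $(\mathbf a,\mathbf b)\mapsto(\mathbf a+\mathbf n,\mathbf b-\mathbf n)$.*

*(iii) Write $\mathbb E_t$ for expectation under $\pi_t$. Between collection times, for every function $G=G(\mathbf a,\mathbf b)$,*

$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\mathbb E_tG=\sigma\,\mathbb E_t\Big[\Phi\sum_y\big\{&(a_y-H_y)\big(G(\mathbf a-\mathbf e_y,\mathbf b)-G\big)\\&-(b_y-H_y)\big(G(\mathbf a,\mathbf b-\mathbf e_y)-G\big)\big\}\Big],\end{aligned}\tag{2.3}$$

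*where*

$$\Phi=\frac{\theta+|\mathbf a|+|\mathbf b|-1}2,\qquad H_y=\frac{a_yb_y}{\alpha(\{y\})+a_y+b_y-1},$$

*and $H_y=0$ if $a_yb_y=0$.*

The mixture form (2.2) and the retention of shared species are due to Ascolani, Lijoi and Ruggiero (2023). What we add is (2.3). There are two conveyor belts: $\mathbf a$ brings dishes from the past and $\mathbf b$ from the future. They run in opposite directions, so (2.3) is not the forward equation of a Markov chain. Its coefficients, however, are explicit and involve no likelihood ratios.

The formula for $\pi_t$ makes sense for every dataset, and we use this version of the posterior throughout.

## 3 Large-sample inference with FV-DDPs

We collect $n$ observations at each of the times $i/p$, $i=1,\dots,p$, and let $N=np\to\infty$. In truth the observations are independent, with law $Q_s$ at time $s$. The only assumption on $(Q_s)_{s\in[0,1]}$ is continuity in total variation. The set $D=\{y_1,y_2,\dots\}$ of points that are atoms of some $Q_s$ is then at most countable. At the time $t$ of interest, write

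$$Q_t=Q_t^{\rm a}+Q_t^{\rm d},\qquad w=Q_t^{\rm a}(\mathcal Y),$$

for the decomposition into atomic and diffuse parts.

In Theorems 1 and 2, $\theta$ and $\sigma$ may depend on $N$, provided they are bounded above and $\sigma N\to\infty$. Passing to a subsequence if necessary, we assume

$$\sqrt{\sigma n/p}\to c\in[0,\infty],\qquad\text{and set}\qquad m=\begin{cases}\sqrt{N/\sigma},&c<\infty,\\ n,&c=\infty.\end{cases}$$

The number $m$ plays the role of an effective sample size.

We write $X_t(A)\to x$ if $\mathbb P(|X_t(A)-x|>\varepsilon\mid\mathbf Y)\to0$ in probability for every $\varepsilon>0$. The posterior is *consistent at $t$* if $X_t(A)\to Q_t(A)$ for every Borel set $A$.

### 3.1 Predictive distribution

By (2.1), the predictive law at lag $s\ge0$ is

$$\mathbb P(Y_{1+s}\in A\mid\mathbf Y)=e^{-\sigma\theta s/2}\,\mathbb E[X_1(A)\mid\mathbf Y]+(1-e^{-\sigma\theta s/2})P_0(A).$$

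Prediction is therefore governed by the posterior at time 1.

**Theorem 1.** *Let $P_0$ be arbitrary. There are constants $\kappa_{\rm a},\kappa_{\rm d}$, depending only on $(c,w)$ and satisfying $w\kappa_{\rm a}+(1-w)\kappa_{\rm d}=1$, such that*

$$X_1(A)\to\kappa_{\rm a}Q_1^{\rm a}(A)+\kappa_{\rm d}Q_1^{\rm d}(A)\qquad\text{for every Borel set }A.$$

*If $c=\infty$ or $w\in\{0,1\}$, the limit is $Q_1(A)$. In every other case $\kappa_{\rm d}<1<\kappa_{\rm a}$, and the posterior is inconsistent. For $c=0$, $\kappa_{\rm d}\to\log2$ as $w\to1$.*

Thus, for fixed $\theta,\sigma$ and uncountable $\mathcal Y$, the universal consistency of the Dirichlet process carries over to time 1 if and only if $n/p\to\infty$. The limit is a probability measure, so the failure also occurs in the weak topology.

### 3.2 Smoothing distribution

At an interior time the straddling species enter the limit. Below, $\mathrm E$ denotes expectation under the true law of the data.

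**Theorem 2.** *Let $P_0$ be nonatomic. Let $t_N\to t\in(0,1)$ be collection times, or arbitrary times if $c=0$, and suppose $\mathrm EF(t_N)/m\to f\in[0,\infty]$. There are constants $\kappa'_{\rm a},\kappa'_{\rm d}$, depending only on $(c,w,f)$, such that*

$$X_{t_N}(A)\to\kappa'_{\rm a}Q_t^{\rm a}(A)+\kappa'_{\rm d}Q_t^{\rm d}(A)$$

*for every Borel set $A$ with $A\cap D$ finite, and for every Borel set if $f=0$. Both constants vanish if $f=\infty$. If $f<\infty$, both equal $1/(1+2f)$ when $c=\infty$, while for $c=0$*

$$\kappa'_{\rm a}=\frac2{\varphi^2},\qquad\kappa'_{\rm d}=\frac1{\varphi^2},\qquad\varphi=\frac{f+\sqrt{f^2+4(1+w)}}2.\tag{3.1}$$

*The posterior is consistent at $t$ if and only if $f=0$ and, in addition, $c=\infty$ or $w\in\{0,1\}$.*

For $c=f=0$ the limit is $(2Q_t^{\rm a}+Q_t^{\rm d})/(1+w)$. For example, if half of the observations are exact zeros and the rest are continuous, the posterior becomes certain that the probability of a zero is $2/3$. For $f>0$ the limit has total mass less than one, and the missing mass is spread over a growing number of rare species. If $p$ is fixed, then $c=\infty$ and $f=0$ (see Lemma 2), so consistency always holds.

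### 3.3 The two conveyor belts in the limit

Both theorems come from a fluid limit of (2.3). Fix a Borel set $A$ and divide $\mathcal Y$ into the classes

$$A_{-1}=A\setminus D,\qquad A_0=A^c\setminus D,\qquad A_j=\{y_j\}\quad(j\ge1).$$

Measure time from $t_N$ in units of $1/(\sigma m)$, and count dishes in units of $m$. Let $\Lambda_j$ be the measure recording arrivals in class $j$, and let $u_j,\bar u_j$ be the contents of the two belts. The limiting equations are

$$\begin{gathered}\mathrm du_j=\mathrm d\Lambda_j-\varphi\,(u_j-h_j)\,\mathrm d\tau,\qquad-\mathrm d\bar u_j=\mathrm d\Lambda_j-\varphi\,(\bar u_j-h_j)\,\mathrm d\tau,\\ \varphi=f+\frac12\sum_j(u_j+\bar u_j).\end{gathered}\tag{3.2}$$

Here $h_j=0$ for $j\le0$ and $h_j=h(u_j,\bar u_j)$ for $j\ge1$, where $h(x,x')=xx'/(x+x')$ and $h(0,0)=0$. The posterior mass of $A_j$ converges to $(u_j+\bar u_j)/(2\varphi)$, evaluated at $\tau=0$.

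A dish that is never ordered again leaves the belt at rate $\varphi$. Copies of a frequent species stay longer, because they help to explain later observations. In a steady state $u_j=\bar u_j$, so $h_j=u_j/2$ and these copies leave at half the rate. Each belt then carries $2w/\varphi$ dishes from the atoms, $(1-w)/\varphi$ from the diffuse part, and $f$ straddling dishes that cannot be removed. Hence $\varphi=f+(1+w)/\varphi$, which gives (3.1).

### 3.4 Learning the speed

Lowering $\sigma$ increases $m$, and so dilutes the straddling species. It also lengthens the time window over which the data are averaged. The next result shows that a prior on $\sigma$ balances the two effects, with no condition on the tails of the truth.

**Theorem 3.** *Let $P_0$ be nonatomic, let $\theta$ and $n$ be fixed, and let $p\to\infty$. Give $\sigma$ a prior on $(0,\bar\sigma]$ whose density is bounded below by a positive multiple of a power of $\sigma$. If every $Q_s$ is discrete, then, in probability,*

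$$\int_0^1\mathbb E\big[\|X_t-Q_t\|_{\rm TV}\mid\mathbf Y\big]\,\mathrm dt\to0\qquad\text{and}\qquad\mathbb E\big[\|X_1-Q_1\|_{\rm TV}\mid\mathbf Y\big]\to0.$$

A uniform prior on $(0,\bar\sigma]$ suffices. Some mass near zero is necessary, as Proposition 2 shows. A hyperprior plays a comparable role for the number of clusters in Dirichlet process mixtures (Ascolani, Lijoi, Rebaudo and Zanella, 2023).

## 4 Illustration

In this section $\theta$, $\sigma$, $n$ and $t\in(0,1)$ are fixed, $p\to\infty$, and the data are iid from $Q=\sum_jq_j\delta_{y_j}$. By Theorem 1, the posterior at time 1 is consistent in all the examples.

### 4.1 Power-law species frequencies

**Proposition 2.** *Let $P_0$ be nonatomic and $q_1\ge q_2\ge\cdots$.*

*(i) The posterior is consistent at $t$ if and only if $j^2q_j\to0$.*

*(ii) If $j^2q_j\to\gamma\in(0,\infty)$, then for every $j$*

$$X_t(\{y_j\})\to\frac{8q_j}{\big(f+\sqrt{f^2+8}\big)^2},\qquad f=\sqrt{\pi\gamma\sigma}\,\big(\sqrt t+\sqrt{1-t}-1\big).$$

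*(iii) If $j^2q_j\to\infty$, then $X_t(\{y_j\})\to0$ for every $j$. This remains true under any prior on $(\theta,\sigma)$ with compact support in $(0,\infty)^2$.*

For $q_j=6/(\pi j)^2$, $\sigma=1$ and $t=1/2$, every frequency is estimated at about $67\%$ of its value. The exponent 2 also appears in Franssen and van der Vaart (2022), where it marks the onset of a bias of order $N^{-1/2}$ in a consistent Pitman–Yor posterior. Here it marks the loss of consistency itself.

The failure does not depend on the version of the posterior. If the locations $y_j$ are drawn independently from $P_0$, the law of the data is absolutely continuous with respect to the prior predictive law, so all versions agree almost surely.

### 4.2 Count data with a discrete baseline

When $P_0$ is discrete, a species can die out and reappear, so straddling is no longer a hard constraint. The failure can nevertheless persist. The next result covers the negative binomial baseline used in the simulations of Ascolani, Lijoi and Ruggiero (2021).

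**Proposition 3.** *Let $\mathcal Y=\mathbb Z_+$ and $n=1$. Suppose $P_0$ has full support and $P_0(\{j\})\le e^{-\zeta j}$ for some $\zeta>0$ and all large $j$. If $Q(\{j\})\sim\gamma j^{-\beta}$ with $\gamma>0$ and $1<\beta<2$, then $X_t(\{j\})\to0$ for every $j$.*

## 5 Discussion

Dirichlet marginals and full support do not make the FV-DDP consistent. Its limit depends on the sampling design, on the atomic mass of the truth, and on the number of straddling species. The last of these is observable, so $F(t)/m$ can be used as a diagnostic. For discrete data, Theorem 3 and Proposition 2 support a prior on $\sigma$ that reaches down to zero, rather than one on a finite grid.

We have not obtained contraction rates or the coverage of credible sets in the consistent cases. Theorem 3 controls interior times on average and does not cover truths with a diffuse part. Kernel mixtures of FV-DDPs, in which ties are latent, require a separate analysis.

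## Appendix

Throughout, $C$ and $\varepsilon$ denote positive constants that may change from line to line. The lemmas rely on Proposition 1, whose proof does not use them.

## Additional results

Let $\chi_y(t)$ indicate that $y$ straddles $t$. Define the *excess* multiplicities

$$\xi_y=(a_y-\chi_y)_+,\qquad\bar\xi_y=(b_y-\chi_y)_+.$$

Write $\xi_J,\bar\xi_J$ for their sums over the species in $J\subset\mathcal Y$, and $\xi,\bar\xi$ for the totals. By Proposition 1(i),

$$0\le|\mathbf a|-\xi\le F(t),\qquad0\le|\mathbf b|-\bar\xi\le F(t),\tag{A.1}$$

and both upper bounds are equalities when $P_0$ is nonatomic. Let $N_J(I)$ count the observations with values in $J$ and times in $I$, and let $\|\cdot\|_{k,t}$ be the norm of $L^k(\pi_t)$.

**Lemma 1.** *For every dataset, set $J$, integer $k\ge1$ and $\delta>0$,*

$$\|\xi_J\|_{k,t}\le2(k+1)+\frac4{\sigma\delta}+2N_J(t-\delta,t].$$

*The same bound holds for $\bar\xi_J$, with the interval $(t,t+\delta]$.*

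*Proof.* We show that the excess decreases at least as fast as the number of blocks in Kingman's coalescent. Suppose $\xi_y\ge1$. If $\chi_y=0$, then $b_y=0$ and $a_y-H_y=a_y$. If $\chi_y=1$, then $a_y\ge2$ and $a_y-H_y\ge a_y(a_y-1)/(a_y+b_y-1)$. In both cases $a_y-H_y\ge\xi_y^2/(a_y+b_y)$.

Put $S=|\mathbf a|+|\mathbf b|\ge\xi_J$. When $\xi_J\ge1$, the Cauchy–Schwarz inequality gives

$$\Phi\sum_{y\in J:\ \xi_y\ge1}(a_y-H_y)\ge\frac{S-1}2\cdot\frac{\xi_J^2}S\ge\frac{\xi_J(\xi_J-1)}2.$$

Apply (2.3) to $G=\xi_J^k$, which does not depend on $\mathbf b$, and set $g(s)=\|\xi_J\|_{k,s}$. Between collection times,

$$(g^k)'\le-\frac{\sigma k}2\,\mathbb E_s(\xi_J-1)_+^{k+1}\le-\frac{\sigma k}2(g-1)_+^{k+1}.$$

So $g$ is nonincreasing there, and $g'\le-\sigma g^2/4$ whenever $g\ge2(k+1)$.

Each observation in $J$ raises $\xi_J$ by at most 2. By Minkowski's inequality, $\tilde g(s)=g(s)-2N_J(t-\delta,s]$ is therefore nonincreasing on $[t-\delta,t]$. If $\tilde g(t)>2(k+1)$, then $(1/\tilde g)'\ge\sigma/4$ between collection times throughout this interval, and so $\tilde g(t)\le4/(\sigma\delta)$. The bound for $\bar\xi_J$ follows by reversing time. ∎

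Let $D_l=D\setminus\{y_1,\dots,y_l\}$. By Dini's theorem, $\sup_sQ_s(D_l)\to0$. Call a sequence of datasets, with $N$ strictly increasing, *regular* if it has two properties:

- no value outside $D$ is repeated;
- for each set $B$ among the $A_j$ and $D_l$, and all large $N$, the number of observations in $B$ from any block of consecutive times is within $\sqrt{2r\log N}$ of its mean, where $r$ is the total number of observations in the block.

**Lemma 2.** *The data are almost surely regular, and regular data satisfy $\max_tF(t)=o(N)$. Moreover, $\mathrm EF(t)$ and $\operatorname{Var}F(t)$ are $o(N)$, uniformly in $t$.*

*Proof.* Ties outside $D$ have probability zero. By Hoeffding's inequality, the second property fails for given $B$ and $N$ with probability at most $2N^{-2}$, so the Borel–Cantelli lemma applies. The bounds on $F$ and $\mathrm EF$ follow from $F(t)\le l+N_{D_l}(\mathbb R)$.

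Let $K(I)$ count the species in $D$ observed during $I$. Then $F(t)=K(-\infty,t]+K(t,\infty)-K(\mathbb R)$ almost surely. Deleting one observation changes $K(I)$ by at most one, and only if that observation is the sole occurrence of its species in $I$. The Efron–Stein inequality gives $\operatorname{Var}K(I)\le\mathrm EK(I)\le l+N\sup_sQ_s(D_l)$ for every $l$. ∎

By the subsequence criterion for convergence in probability, it suffices to prove the theorems for a fixed regular sequence. Regularity does not involve $\theta$ or $\sigma$, so these may also depend on the data.

Given $t_N$, $\sigma$ and $m\to\infty$, put $s(\tau)=t_N+\tau/(\sigma m)$ and $\Lambda_j^N(I)=N_{A_j}(s(I))/m$. We assume that $\theta$ is bounded and that, with vague convergence of measures,

$$\Lambda_j^N\to\Lambda_j,\qquad\sum_{j>l}\Lambda_j^N\to\sum_{j>l}\Lambda_j,\qquad\sup_\tau\Lambda[\tau,\tau+1]<\infty,\qquad\frac{F(t_N)}m\to f<\infty,\tag{A.2}$$

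for all $j$ and $l$, where $\Lambda=\sum_j\Lambda_j$.

A *solution* is a family of nonnegative right-continuous functions on $\mathbb R$ that satisfies (3.2), has $\varphi$ bounded, and meets the boundary conditions

$$u_j(\tau)=0\ \text{ if }\Lambda(-\infty,\tau]=0,\qquad\bar u_j(\tau)=0\ \text{ if }\Lambda(\tau,\infty)=0.$$

Let $u^N(\tau)=(\xi_{A_j}/m)_j$ and $\bar u^N(\tau)=(\bar\xi_{A_j}/m)_j$, with joint law induced by $\pi_{s(\tau)}$.

**Lemma 3.** *Suppose the data are regular, (A.2) holds, and either $f=0$ or $P_0$ is nonatomic. Every subsequence has a further subsequence, and a random solution $(u,\bar u)$, such that:*

*(i) $(u^N,\bar u^N)(\tau)\Rightarrow(u,\bar u)(\tau)$ in $\ell^1\times\ell^1$ whenever $\Lambda(\{\tau\})=0$;*

*(ii) $(u^N+\bar u^N)(\tau)\Rightarrow(u+\bar u)(\tau)$ in $\ell^1$ for every $\tau$.*

*All moments of $\xi/m$ and $\bar\xi/m$ are bounded, locally uniformly in $\tau$.*

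*Proof. Step 1: bounds.* Apply Lemma 1 with $\delta=T/(\sigma m)$. Taking $J=\mathcal Y$ gives the moment bounds. Taking $J=D_l$, and letting $N$, $l$ and $T$ tend to infinity in this order, gives tightness in $\ell^1\times\ell^1$ at each $\tau$. Since $k$ is arbitrary, every limit in law satisfies almost surely

$$\sum_ju_j\le\frac4T+2\Lambda[\tau-T,\tau],\qquad\sum_j\bar u_j\le\frac4T+2\Lambda[\tau,\tau+T].\tag{A.3}$$

The difference $|F(s(\tau))-F(t_N)|$ is at most $l$ plus the number of observations in $D_l$ between the two times. Hence $F(s(\tau))/m\to f$ locally uniformly, and (A.1) yields

$$\Phi/m=f+\tfrac12\sum_j(u_j^N+\bar u_j^N)+o(1).\tag{A.4}$$

*Step 2: the limiting equation.* Fix $\tau_0$ with $\Lambda(\{\tau_0\})=0$. Let $\Lambda_j^N(\tau)$ and $\Lambda_j(\tau)$ denote the right-continuous distribution functions that vanish at $\tau_0$. Let $a_j,b_j$ be the belt counts in class $A_j$; they differ from $\xi_{A_j},\bar\xi_{A_j}$ by at most one. Put

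$$z^N(\tau)=\big(a_j/m-\Lambda_j^N(\tau),\ b_j/m+\Lambda_j^N(\tau)\big)_j.$$

By Proposition 1(ii), the law of $z^N$ does not jump at collection times.

For species outside $D$ we have $H_y=0$, and for $j\ge1$ we have $|H_{y_j}-h(a_j,b_j)|\le\theta+1$. Let $G$ depend on finitely many coordinates and be bounded together with its first two derivatives. Taylor's formula in (2.3), with (A.4), gives

$$\frac{\mathrm d}{\mathrm d\tau}\mathbb E\,G(z^N)=\mathbb E\Big[\varphi^N\sum_j\big\{-(u_j^N-h_j^N)\,\partial_jG+(\bar u_j^N-h_j^N)\,\bar\partial_jG\big\}\Big]+o(1)\tag{A.5}$$

locally uniformly. Here $\varphi^N$ and $h_j^N$ are computed from $(u^N,\bar u^N)$ as in (3.2), and $\partial_j,\bar\partial_j$ are the derivatives in the two coordinates of class $j$.

The right-hand side of (A.5) is locally bounded. By tightness, the Arzelà–Ascoli theorem and a diagonal argument, there is a subsequence along which the law of $z^N(\tau)$ converges in $\mathbb R^\infty$ for every $\tau$. The limits $\nu_\tau$ are weakly continuous in $\tau$.

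If $\Lambda(\{\tau\})=0$, then $\Lambda_j^N(\tau)\to\Lambda_j(\tau)$, so $(u^N,\bar u^N)(\tau)$ converges in law in $\ell^1\times\ell^1$. The moment bounds allow passage to the limit in the integrated form of (A.5). Thus

$$\frac{\mathrm d}{\mathrm d\tau}\int G\,\mathrm d\nu_\tau=\int V\cdot\nabla G\,\mathrm d\nu_\tau\tag{A.6}$$

in the sense of distributions, where $V(\tau,z)$ is the drift of (3.2) in the coordinates $z$. We set $V=0$ where $(u,\bar u)$ has a negative coordinate or violates (A.3) with $T=1$. This does not affect (A.6), and it makes the components of $V$ bounded.

*Step 3: from marginals to paths.* We use the superposition principle in $\mathbb R^\infty$ (Ambrosio and Trevisan, 2014, Theorem 7.1), in the following form. Let $V$ be Borel with bounded components. Suppose a weakly continuous family of probability measures on a bounded time interval satisfies (A.6) for all smooth cylinder functions. Then it is the family of marginals of a random continuous path solving $z'=V(\tau,z)$ in integrated form.

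Undoing the change of coordinates gives a path that is nonnegative and satisfies (A.3) for almost every $\tau$. It therefore solves (3.2). The drift is Lipschitz on bounded subsets of the positive cone of $\ell^1\times\ell^1$, so by Gronwall's lemma the path is determined by its value at $\tau_0$. The laws obtained on increasing intervals are thus consistent, and they define a random path on $\mathbb R$. Right-continuity and (A.3) give boundedness and, letting $T\to\infty$, the boundary conditions. This proves (i).

The compensators cancel in the sum of the two coordinates of each class. Together with tightness in $\ell^1$, this proves (ii). ∎

Let $\Gamma_0$ be Lebesgue measure, and let $\Gamma_c=c\sum_{i\in\mathbb Z}\delta_{ci}$ for $0<c<\infty$.

**Lemma 4.** *Let $\Lambda_j=q_j\Lambda$, where $\sum_jq_j=1$ and $\Lambda$ is the restriction of $\Gamma_c$ to an interval $I$. Put $w=\sum_{j\ge1}q_j$. Assume one of the following:*

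*(a) $I=\mathbb R$;*

*(b) $I=(-\infty,0]$ and $f=0$;*

*(c) $I$ is compact, of positive length, and $c=0$.*

*Then every solution has $\inf_I\varphi>0$, and there are scalar functions $u,\bar u,v,\bar v$ such that, on $I$,*

$$(u_j,\bar u_j)=q_j(u,\bar u)\quad(j\ge1),\qquad(u_j,\bar u_j)=q_j(v,\bar v)\quad(j\le0).$$

*In each of the cases (a) and (b), the functions $\varphi,v,\bar v$, and also $u,\bar u$ if $w>0$, are determined by $(c,w,f)$. In these cases $u+\bar u>v+\bar v$ on $I$ whenever $w>0$.*

*Proof. Step 1: proportionality.* Since $\varphi\le C$, we have $\mathrm du_j\ge q_j\,\mathrm d\Lambda-Cu_j\,\mathrm d\tau$, and likewise for $\bar u_j$ in reversed time. Hence $\varphi\ge\varepsilon$ on $I$. For $\tau\in I$ define

$$v(\tau)=\int_{(-\infty,\tau]}e^{-\int_s^\tau\varphi}\,\Lambda(\mathrm ds),\qquad\mathcal K\psi(\tau)=\int_{I\cap(-\infty,\tau]}e^{-\int_s^\tau\varphi}\,\varphi(s)\psi(s)\,\mathrm ds.$$

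Define $\bar v$ and $\bar{\mathcal K}$ symmetrically, integrating over $s>\tau$. Both kernels have mass at most one. Variation of constants gives

$$u_j=q_jv+\mathcal Kh_j,\qquad\bar u_j=q_j\bar v+\bar{\mathcal K}h_j.$$

The boundary terms vanish by boundedness at an infinite end of $I$, and by the boundary conditions at a finite end. This settles the classes $j\le0$.

If $j\ge1$ and $q_j=0$, then $h(x,x')\le(x+x')/4$ gives $\sup_Ih_j\le\frac12\sup_Ih_j$, so $u_j=\bar u_j=0$ on $I$. If $q_j>0$, then $\psi=h_j/q_j$ is a bounded nonnegative solution of

$$\psi=h(v+\mathcal K\psi,\ \bar v+\bar{\mathcal K}\psi).\tag{A.7}$$

We claim that (A.7) has at most one such solution. The partial derivatives of $h$ are nonnegative, with sum $1-2xx'/(x+x')^2\le1$. Let $\Delta$ be the supremum distance between two solutions.

- In case (c), both kernels have mass at most $1-e^{-C|I|}$, so $\Delta=0$.
- In case (a), both arguments of $h$ lie in some interval $[\varepsilon,C]$. There the sum of the derivatives is at most $1-\eta$ for some $\eta>0$, so $\Delta=0$.
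- In case (b), the same reasoning bounds the difference by $(1-\eta)\Delta$ on $(-\infty,-1]$. On $(-1,0]$ the two arguments of $h$ then differ by at most $(1-\eta e^{-C})\Delta$ and $(1-e^{-C})\Delta$, respectively. Again $\Delta=0$.

Thus $u=v+\mathcal K\psi$ and $\bar u=\bar v+\bar{\mathcal K}\psi$ do not depend on $j$, and they are determined by $\varphi$. Since $\psi>0$ in the interior of $I$, we also get $u+\bar u>v+\bar v$.

*Step 2: uniqueness of $\varphi$ in cases (a) and (b).* We adapt the monotonicity argument of Lasry and Lions (2007). Terms involving $u$ are omitted if $w=0$. Put

$$\rho=f+wu+(1-w)v,\qquad g=\frac{\varphi u}{u+\bar u}.$$

The functions $u,v,\varphi,\rho,g$ are bounded above and away from zero on $I$. We have $(u+\bar u)'=-\varphi(u-\bar u)$, and the same identity holds for $v,\bar v$. These give

$$\begin{aligned}\mathrm dv&=\mathrm d\Lambda-\varphi v\,\mathrm d\tau,&\qquad\mathrm d\log\varphi&=(\varphi-\rho)\,\mathrm d\tau,\\ \mathrm du&=\mathrm d\Lambda-gu\,\mathrm d\tau,&\mathrm d\log g&=(g-\rho)\,\mathrm d\tau+\mathrm dR.\end{aligned}$$

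Here $\mathrm dR=\mathrm d\tau/u$ if $c=0$. If $c>0$, $R$ is a step function that jumps by $\log(1+c/u(\tau-))$ at each atom of $\Lambda$. In both cases $\mathrm dR$ is decreasing in $u$.

Take two solutions with the same $(c,w,f)$, and write $[x]=x_1-x_2$ for the difference of any quantity between them. Define the bounded function

$$M=w\,[u]\,[\log g]+(1-w)\,[v]\,[\log\varphi].$$

The functions $[u]$ and $[v]$ are absolutely continuous, and $[u][\mathrm dR]\le0$. With $\Psi(x,x')=x\log(x/x')-x+x'\ge0$, the product rule gives

$$\begin{aligned}\mathrm dM\le-\Big\{[\rho]^2&+w\big(u_1\Psi(g_1,g_2)+u_2\Psi(g_2,g_1)\big)\\&+(1-w)\big(v_1\Psi(\varphi_1,\varphi_2)+v_2\Psi(\varphi_2,\varphi_1)\big)\Big\}\,\mathrm d\tau,\end{aligned}\tag{A.8}$$

where the subscripts now label the two solutions.

On compact subsets of $(0,\infty)^2$ we have $\Psi(x,x')\ge\varepsilon\log^2(x/x')$. Hence $\mathrm dM\le-\varepsilon M^2\,\mathrm d\tau$. So $M$ is nonincreasing and square integrable, and it tends to zero at each infinite end of $I$. In case (a) this forces $M\equiv0$. In case (b), $\bar u(0)=\bar v(0)=0$ gives $g(0)=\varphi(0)=\rho(0)/2$. Thus $M(0)=2[\varphi(0)][\log\varphi(0)]\ge0$, and again $M\equiv0$.

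By (A.8), $[\rho]=0$ almost everywhere. Since $(1/\varphi)'=\rho/\varphi-1$, it follows that $[1/\varphi]'=\rho\,[1/\varphi]$. In case (a), boundedness and $\rho\ge\varepsilon$ force $[1/\varphi]\equiv0$. In case (b) the same follows from $[\varphi(0)]=0$, which holds because $M(0)=0$. ∎

## Proofs of the main results

### Proof of Proposition 1

Take a refining sequence of countable Borel partitions of $\mathcal Y$ with mesh tending to zero, and condition first on the cells containing the observations. Eventually distinct species lie in distinct cells. Let $\alpha_y$ be the $\alpha$-measure of the cell of $y$, which is almost surely positive under the model. Let $x_y$ be the mass of that cell under $X_t$.

By (2.1) and reversibility, the conditional probabilities given $X_t$ of the binned data up to $t$ and after $t$ are polynomials,

$$\sum_{\mathbf a}c_t(\mathbf a)\mathbf x^{\mathbf a}\qquad\text{and}\qquad\sum_{\mathbf b}\bar c_t(\mathbf b)\mathbf x^{\mathbf b}.$$

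Between collection times they evolve under $\sigma\mathcal A$ and $-\sigma\mathcal A$, respectively. At a collection time, $c_t(\mathbf a+\mathbf n)=c_{t-}(\mathbf a)$ and $\bar c_{t-}(\mathbf b+\mathbf n)=\bar c_t(\mathbf b)$.

Solving these equations shows that $c_t(\mathbf a)$ is the total weight of the paths $(\mathbf a(s))_{s\le t}$ from $\mathbf 0$ to $\mathbf a$ that gain the observed counts at collection times and otherwise lose one element at a time. As a density in the removal times, the weight of a path is

$$\exp\Big\{-\sigma\int\lambda_{|\mathbf a(s)|}\,\mathrm ds\Big\}\prod_{\text{removals }(s,y)}\sigma\,r_y\big(a_y(s-)\big).\tag{A.9}$$

The same description holds for $\bar c_t$ in reversed time.

Let $\mu(\mathbf k)=\prod_y(\alpha_y)_{k_y}/(\theta)_{|\mathbf k|}$ be the Dirichlet moments, written with rising factorials. By Bayes' theorem the binned posterior is a mixture with weights

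$$\pi_t(\mathbf a,\mathbf b)=c_t(\mathbf a)\,\bar c_t(\mathbf b)\,\mu(\mathbf a+\mathbf b)/Z,\tag{A.10}$$

where $Z$ is the probability of the binned data. The corresponding component is $\Pi_\alpha$ conditioned on $a_y+b_y$ draws falling in the cell of $y$, for each $y$.

Property (ii) is immediate from (A.10). With $\alpha_y$ in place of $\alpha(\{y\})$ in $H_y$, we have

$$r_y(a_y)\frac{\mu(\mathbf a+\mathbf b-\mathbf e_y)}{\mu(\mathbf a+\mathbf b)}=\Phi\,(a_y-H_y),\qquad\lambda_{|\mathbf a|}-\lambda_{|\mathbf b|}=\Phi\,(|\mathbf a|-|\mathbf b|),\tag{A.11}$$

and the first identity also holds with $b_y$ in place of $a_y$. Differentiating $\sum c_t(\mathbf a)\bar c_t(\mathbf b)\mu(\mathbf a+\mathbf b)G(\mathbf a,\mathbf b)$ and using (A.11) gives (2.3).

Now refine the partition, so that $\alpha_y\downarrow\alpha(\{y\})$. For fixed $\theta$, each numerator in (A.10) is a polynomial in the $\alpha_y$ with nonnegative coefficients. It gains a factor $\alpha_y$ from $\mu$ if $a_y+b_y\ge1$, and a factor $r_y(1)=\alpha_y/2$ whenever either belt loses its last copy of $y$. It is therefore divisible by $\prod_y\alpha_y$. It is divisible by $\alpha_y^2$ if $y$ straddles $t$ and $a_yb_y=0$. The numerator with no removals has a positive limit after division by $\prod_y\alpha_y$.

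Hence $\pi_t$ converges, its limit satisfies (i)–(iii), and $Z/\prod_y\alpha_y$ has a positive limit $L(\sigma)$. The components converge weakly to those in (2.2). By martingale convergence, the limiting mixture is a version of the posterior. As a function of $\sigma$, $L$ is the marginal likelihood. ∎

### Proof of Theorems 1 and 2

For Theorem 1 take $t_N=t=1$, so that $F(t_N)=0$ and $f=0$. For Theorem 2, Lemma 2 and $m\ge\varepsilon\sqrt N$ give $F(t_N)/m\to f$ in probability. We may therefore fix a regular sequence along which this convergence holds.

Given $(\mathbf a,\mathbf b)$, and with $S=|\mathbf a|+|\mathbf b|$, the variable $X_{t_N}(A)$ has variance at most $1/(1+S)$ and mean

$$\frac{\alpha(A)+\sum_{y\in A}(a_y+b_y)}{\theta+S}.\tag{A.12}$$

The sum in the numerator differs from $\xi_A+\bar\xi_A$ by at most $2\min\{F(t_N),|A\cap D|\}$. This is $o(m)$ for the sets $A$ in the statements. Lemma 1 with $\delta=1/(\sigma m)$ gives $\mathbb E_{t_N}(\xi+\bar\xi)=O(m)$.

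If $f=\infty$, then $S/m\ge2F(t_N)/m\to\infty$, and $X_{t_N}(A)\to0$.

Let $f<\infty$. A bounded interval in $\tau$ contains $O(m)$ observations, whose times tend to $t$ because $\sigma m\to\infty$. By regularity, the class counts there differ from their means by $O(\sqrt{m\log N})=o(m)$. Hence (A.2) holds with $\Lambda_j=Q_t(A_j)\Lambda$, where $\Lambda$ is the limit of the rescaled design. By Lemma 3(ii), (A.4) and (A.12), the subsequential limits in law of $X_{t_N}(A)$ are

$$\sum_{j:\,A_j\subset A}\frac{u_j(0)+\bar u_j(0)}{2\varphi(0)},\tag{A.13}$$

provided $\varphi(0)>0$. We check this, and identify (A.13), in two cases.

*Case $c=\infty$.* The rescaled spacing $\sigma n/p$ diverges, so $\Lambda=\delta_0$. The boundary conditions give $u_j(0)=Q_t(A_j)$ and $\bar u_j(0)=0$. Thus $\varphi(0)=f+\frac12$, and (A.13) equals $Q_t(A)/(1+2f)$.

*Case $c<\infty$.* Both the rescaled spacing and the rescaled batch size equal $n/m$, which tends to $c$. So we are in case (b) of Lemma 4 for Theorem 1, and in case (a) for Theorem 2. By that lemma, (A.13) is deterministic and has the asserted form. The coefficients of $Q_t^{\rm a}$ and $Q_t^{\rm d}$ are

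$$\frac{u(0)+\bar u(0)}{2\varphi(0)}\qquad\text{and}\qquad\frac{v(0)+\bar v(0)}{2\varphi(0)},$$

and the first exceeds the second when $w>0$. In case (a) with $c=0$, the constant functions $u=\bar u=2/\varphi$ and $v=\bar v=1/\varphi$ form a solution when $\varphi=f+(1+w)/\varphi$. Uniqueness gives (3.1).

In both cases the limit measure has total mass $1-f/\varphi(0)$. If $f>0$, it differs from $Q_t$ on $\mathcal Y\setminus D_l$ for large $l$. If $f=0$, it equals $Q_t$ when $c=\infty$ or $w\in\{0,1\}$. Otherwise its two coefficients are unequal and average to one, so they lie on opposite sides of one. This proves both consistency criteria.

It remains to find the limit of $\kappa_{\rm d}$ for $c=0$ as $w\to1$. By (A.3), $\varphi\le6$ for every $w$. Step 1 of Lemma 4 then bounds $1/\varphi$, $v$ and $\bar v$ uniformly in $w$, and (A.7) gives $\sup\psi\le\frac12\sup(v+\bar v)$. So $u,\bar u,v,\bar v$ are uniformly bounded and Lipschitz on $(-\infty,0]$. Every limit point as $w\to1$ solves the system with $w=1$, whose unique solution is

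$$u=\sqrt2,\qquad\bar u(\tau)=\sqrt2\tanh\big(|\tau|/\sqrt2\big),\qquad\varphi=(u+\bar u)/2.$$

Consequently

$$\kappa_{\rm d}\to\frac{v(0)}{\sqrt2}=\frac1{\sqrt2}\int_0^\infty\frac{e^{-s/\sqrt2}}{\cosh(s/\sqrt2)}\,\mathrm ds=\log2.\qquad∎$$

### Proof of Theorem 3

Fix a regular sequence of data, and let $m=\sqrt{N/\sigma}$. We show that the marginal likelihood rules out the speeds at which consistency fails.

*Step 1: the score.* The binned likelihood $Z$ depends on $\sigma$ only through the products of $\sigma$ with the gaps between collection times. Differentiating in one such product applies $\mathcal A$ to the polynomial with coefficients $c_t$, for any $t$ in that gap. By (A.11), the logarithmic derivative is $\mathbb E_t\Xi$, where

$$\Xi=\Phi\sum_y(a_y-H_y)-\lambda_{|\mathbf a|}=\tfrac12|\mathbf a||\mathbf b|-\Phi\sum_yH_y.$$

Note that $\Xi=0$ before the first collection time. Sum over the gaps, integrate in $\sigma$ and refine the partition. This yields

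$$W_N(\sigma):=\frac\sigma N\,\frac{\partial\log L}{\partial\sigma}=\int_0^1\frac{\mathbb E_t\Xi}{m^2}\,\mathrm dt.$$

For a straddling species, $H_y=1+\xi_y\bar\xi_y/(1+\xi_y+\bar\xi_y)$. For the others, $H_y=\xi_y\bar\xi_y=0$. Hence, by (A.1),

$$\Xi=\tfrac12\xi\bar\xi-\lambda_{F(t)}-\Phi\sum_y\frac{\xi_y\bar\xi_y}{1+\xi_y+\bar\xi_y}.\tag{A.14}$$

The last sum differs from $\sum_yh(\xi_y,\bar\xi_y)$ by at most $l+\xi_{D_l}$, for every $l$. So, whenever Lemma 3(i) applies, its moment bounds show that $\mathbb E_{s(\tau)}\Xi/m^2$ converges to the expectation of

$$\Xi_\infty(\tau)=\tfrac12\Big(\sum_ju_j\Big)\Big(\sum_j\bar u_j\Big)-\tfrac12f^2-\varphi\sum_jh_j.$$

*Step 2: large speeds.* Define

$$g_N(\sigma)=\int_0^1\min\{1,\sigma F(t)^2/N\}\,\mathrm dt.$$

We claim that for every sequence $\sigma_N\le\bar\sigma$ with $\sigma_NN\to\infty$,

$$\limsup_N\big\{W_N(\sigma_N)+\tfrac12g_N(\sigma_N)\big\}\le0.\tag{A.15}$$

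Fix $t\in(0,1)$ and a subsequence along which $F(t)/m\to f$. If $f=\infty$, then (A.14) and Lemma 1 give $\mathbb E_t\Xi/m^2\to-\infty$. If $f<\infty$, the limiting solution is the constant one with $w=1$. Then $\varphi^2\ge2$, and

$$\Xi_\infty=2/\varphi^2-f^2/2-1\le-f^2/2.$$

Also $\mathbb E_t\Xi/m^2\le C$ uniformly in $t$, by (A.14) and Lemma 1. The reverse Fatou lemma proves (A.15).

Fix $\delta>0$. Since $\max_tF(t)=o(N)$, the condition $g_N(\sigma_N)\ge\delta/4$ forces $\sigma_NN\to\infty$. Thus, for large $N$, $W_N\le-\delta/16$ on the set $\{\sigma\le\bar\sigma:g_N(\sigma)\ge\delta/4\}$.

Let $s_N$ be the smallest $\sigma\le\bar\sigma$ with $g_N(\sigma)\ge\delta$, if there is one. Then $s_N\ge\delta/N$ and $g_N(s_N/4)\ge\delta/4$. As $g_N$ is nondecreasing,

$$\sup_{[s_N,\bar\sigma]}L\le2^{-N\delta/16}\inf_{[s_N/4,\,s_N/2]}L.$$

The prior mass of $[s_N/4,s_N/2]$ is at least a fixed negative power of $N$. Therefore $\mathbb P(g_N(\sigma)\ge\delta\mid\mathbf Y)\to0$.

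*Step 3: small speeds, when $Q_s$ is not constant in $s$.* Let $\sigma_NN\to\beta\in(0,\infty)$, and apply Lemma 3 with $t_N=0$. By regularity, (A.2) holds with $f=0$ and $\Lambda_j(\mathrm d\tau)=q_j(\tau)\,\mathrm d\tau$ on $I=[0,\sqrt\beta]$, where $q_j(\tau)=Q_{\tau/\sqrt\beta}(\{y_j\})$. Along a subsequence, bounded convergence gives

$$W_N(\sigma_N)\to\beta^{-1/2}\,\mathbb E\int_I\Xi_\infty\,\mathrm d\tau.$$

With $U_j=u_j+\bar u_j$ and the convention $0/0=0$, the Cauchy–Schwarz inequality gives

$$\Xi_\infty=\varphi\,\bigg\{\sum_j\frac{u_j^2}{U_j}-\frac{(\sum_ju_j)^2}{\sum_jU_j}\bigg\}\ge0.$$

Suppose the limit of $W_N$ were zero. Then some solution would have $u_j=\vartheta U_j$ for all $j$ in the interior of $I$, with a common function $\vartheta$. By (3.2), $U_j'=-\varphi(2\vartheta-1)U_j$. So $x_j=U_j/\sum_iU_i$ would be constant, and $u_j=x_j\sum_iu_i$. Comparing $u_j'=q_j-\varphi\vartheta u_j$ with its sum over $j$ gives $q_j(\tau)=x_j$ for all $j$ and $\tau$. This contradicts the assumption that $Q_s$ is not constant.

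Consequently, for large $N$, $W_N$ is bounded below by a positive constant while $\sigma N$ ranges over any given compact subset of $(0,\infty)$. Fix $B>0$. There is $\eta>0$ such that $L(2B/N)\ge e^{2\eta N}L(B/N)$ for large $N$. Since $|\Xi|\le CN^2$, we can choose $\varepsilon\in(0,B)$ such that $\log L$ varies by at most $\eta N$ on $(0,\varepsilon/N]$. For large $N$, $L$ is increasing on $[\varepsilon/N,3B/N]$. Hence

$$\sup_{(0,B/N]}L\le e^{-\eta N}\inf_{[2B/N,\,3B/N]}L.$$

As in Step 2, this gives $\mathbb P(\sigma N\le B\mid\mathbf Y)\to0$.

*Step 4: conclusion.* There are $\delta_N\to0$ and $B_N\to\infty$ such that the posterior of $\sigma$ concentrates on

$$\Sigma_N=\{\sigma\le\bar\sigma:\ g_N(\sigma)\le\delta_N,\ \sigma N\ge B_N\},$$

where the last constraint is dropped if $Q_s$ is constant. It suffices to show that both posterior risks, conditionally on $\sigma=\sigma_N$, vanish along every sequence $\sigma_N\in\Sigma_N$.

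Pass to a subsequence along which $\sigma_NN\to\beta\in[0,\infty]$ and $F(t)/m\to0$ for almost every $t$. We show that $X_t(\{y_j\})\to Q_t(\{y_j\})$ for every $j$, at each such $t\in(0,1)$ and at $t=1$.

- If $\beta=\infty$, this was shown in the proof of Theorems 1 and 2.
- If $0<\beta<\infty$, then $Q_s$ is constant. The claim follows from Lemma 3, case (c) of Lemma 4, and (A.13).
- If $\beta=0$, then $Q_s$ is again constant. By (2.3) with $G=|\mathbf a|$ and $G=|\mathbf b|$, we have $\mathbb E_t(N-|\mathbf a|-|\mathbf b|)\le\sigma N(\theta+N)=o(N)$. The claim follows from Proposition 1(i), regularity and (A.12).

Since $\sum_jQ_t(\{y_j\})=1$, Scheffé's lemma gives convergence in total variation. Dominated convergence in $t$ completes the proof. ∎

### Proof of Proposition 2

Here $c=0$, $w=1$ and $m=\sqrt{N/\sigma}$. If $N_1\sim Nt$ observations are collected up to time $t$, then

$$\mathrm EF(t)=\sum_j\big\{1-(1-q_j)^{N_1}\big\}\big\{1-(1-q_j)^{N-N_1}\big\}\asymp\sum_j\min(1,Nq_j)^2.$$

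By Theorem 2, applied along subsequences, consistency is equivalent to this sum being $o(\sqrt N)$.

(i) If $q_j\le\varepsilon/j^2$ for $j>j_0$, the sum is at most $j_0+2\sqrt{\varepsilon N}$. Conversely, the sum is at least $\#\{i:q_i\ge1/N\}$. Suppose it is $o(\sqrt N)$ and all $q_j$ are positive. Taking $N$ to be the smallest multiple of $n$ with $N\ge1/q_j$ gives $j=o(q_j^{-1/2})$.

(ii) A Riemann sum in $x=j/\sqrt N$, with dominated convergence, gives

$$\frac{\mathrm EF(t)}{\sqrt N}\to\int_0^\infty\big(1-e^{-\gamma t/x^2}\big)\big(1-e^{-\gamma(1-t)/x^2}\big)\,\mathrm dx=\sqrt{\pi\gamma}\,\big(\sqrt t+\sqrt{1-t}-1\big).$$

Now apply (3.1).

(iii) The lower bound in (i) and Lemma 2 give $F(t)/\sqrt N\to\infty$ in probability. The proof of Theorem 2 for $f=\infty$ applies to every sequence $(\theta_N,\sigma_N)$ in a compact subset of $(0,\infty)^2$, including data-dependent ones. The convergence is thus uniform on that set, and it is preserved under mixing. ∎

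### Proof of Proposition 3

All $\alpha_j=\alpha(\{j\})$ are positive, so (A.10) holds without a limit. Extend the paths in (A.9) until they are absorbed at $\mathbf 0$ after time 1, and normalize their weights to a probability measure $\mathbb Q$.

The law of $\mathbf a(s)$ under $\mathbb Q$ is the first marginal of $\pi_s$. To see this, restart $c$ from a unit mass at $\mathbf a$ at time $s$. By (A.11), the pairing $\sum c(\mathbf a')\bar c(\mathbf b)\mu(\mathbf a'+\mathbf b)$ is constant in time. It starts at $\sum_{\mathbf b}\bar c_s(\mathbf b)\mu(\mathbf a+\mathbf b)$, and it tends to the total weight of the continuations from $\mathbf a$.

Put $R=N^{1/\beta}$, so that $R/\sqrt N\to\infty$. The number $K$ of species satisfies $\operatorname{Var}K\le\mathrm EK=O(R)$, as in Lemma 2. Hence $K\le C_1R$ with probability tending to one, for some constant $C_1$. By (A.1), $|\mathbf a|\le K+\xi$, and Lemma 1 gives $\mathbb E_s\xi=O(\sqrt N)$ uniformly in $s$. Markov's inequality then yields

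$$\mathbb Q\Big(\int_0^1|\mathbf a(s)|\,\mathrm ds\le2C_1R\Big)\to1.\tag{A.16}$$

Choose $B$ with $\zeta B>2\sigma C_1$. Let $J$ consist of the species $j\ge BR$ observed exactly once up to $t$ and exactly once after $t$. Each $j\in[BR,2BR]$ belongs to $J$ with probability bounded away from zero, so $\mathrm E|J|\ge\varepsilon R$. Deleting an observation changes $|J|$ by at most one, and only if its species occurs at most three times. By the Efron–Stein inequality, $\operatorname{Var}|J|\le3\,\mathrm EK=O(R)$. So $|J|\ge\varepsilon R/2$ with probability tending to one.

Let $j\in J$ be observed at times $s_1\le t<s_2$. Condition on the paths of all other species, with total $a^\circ(s)\le N$, and suppose $\int_0^1a^\circ\le2C_1R$. By (A.9), the two removal times $t_1<t_2$ of species $j$ have density proportional to

$$\Big\{\frac{\alpha_j}2\mathbf 1(t_1<s_2)+(1+\alpha_j)\mathbf 1(t_1>s_2)\Big\}\exp\Big\{-\sigma\int\big(\lambda_{a^\circ+a_j}-\lambda_{a^\circ}\big)\,\mathrm ds\Big\}$$

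on $\{t_1>s_1,\ t_2>s_2\}$. The integrand in the exponent is $a^\circ+\theta/2$ when $a_j=1$, and at most $2N+\theta+1$ when $a_j=2$.

The event $\{t_1<s_2\}$ therefore has weight at most $\alpha_j/(\sigma\theta)$. The event $\{s_2<t_1<t_2<s_2+1/N\}$ has weight at least $\varepsilon N^{-2}e^{-2\sigma C_1R}$. So the conditional probability that $a_j(t)=0$ is at most

$$CN^2e^{(2\sigma C_1-\zeta B)R}=o(1/N).$$

A union bound and (A.16) show that $|\mathbf a(t)|\ge|J|$ with $\mathbb Q$-probability tending to one. For each fixed $j$, on the other hand, $\mathbb E_t(a_j+b_j)\le2+\mathbb E_t(\xi+\bar\xi)=O(\sqrt N)$. The result follows from (A.12). ∎
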